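# THE BEST ORDER OF CONVERGENCE IN THE YABE–YAMAKI FAMILY OF SECANT UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract** The positive definite secant updates of Yabe and Yamaki contain a free vector at every iteration. We ask how fast the method with unit steps can be made by choosing these vectors. Let the objective be a strictly convex quadratic in $n$ variables, let the initial matrix overestimate its Hessian, and let the first search line miss the minimizer. Then no choice gives r-order above $\sqrt2$. For $n\ge3$, a choice that uses the Hessian attains $\sqrt2$. For $n=2$, the error is at least $k^{-(1/4+o(1))k^2}$, and the constant $1/4$ is sharp. For a general function of $n\ge3$ variables with a Lipschitz Hessian and a nondegenerate minimizer, we give a choice that uses only gradients and has local r-order at least $2^{1/(2n+6)}$. No rule for nonnegative Broyden parameters can guarantee an r-order above one when $n\ge2$.

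## 1. Introduction

We study secant methods for the problem

**[UMP]**
$$\text{minimize } f(x),\qquad x\in R^n,\quad n\ge2 .$$

Write $x_*$ for a local minimizer, $Q=\nabla^2f(x_*)$ and $g_k=\nabla f(x_k)$. The methods start from a point $x_0$ and a symmetric positive definite matrix $B_0$, stop if $g_k=0$, and otherwise take unit steps:
$$B_ks_k=-g_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k. \tag{1.1}$$

Yabe and Yamaki [12] proposed the updates
$$B_{k+1}=B_{k+1}^{BFGS}+(s_k^TB_ks_k)w_kw_k^T,\qquad w_k^Ts_k=0, \tag{1.2}$$
where
$$B_{k+1}^{BFGS}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.$$
In their notation, $B_k=L_k^TL_k$ and $w_k=L_k^Tu_k/(s_k^TL_k^Tu_k)-B_ks_k/(s_k^TB_ks_k)$. As $u_k$ varies, $w_k$ runs through all vectors orthogonal to $s_k$. We call (1.2) the *YY family*. Its corrections have rank at most three. The choice
$$w_k=\sqrt{\phi_k}\,v_k,\qquad v_k=\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k} \tag{1.3}$$
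gives the rank-two Broyden family with parameter $\phi_k\ge0$, which includes BFGS and DFP.

Theorems 4 and 5 of [12] establish local q-superlinear convergence under a restriction on $w_k$, their condition (3.7). They extend the results of Broyden, Dennis and Moré [1] and Stachurski [10]. They do not say whether the free vector can give anything faster than q-superlinear convergence, or anything that the scalar $\phi_k$ cannot. We answer both questions. Our lower bound covers every update with the following property.

**[D-Condition]** $B_{k+1}$ is symmetric, $B_{k+1}s_k=y_k$, and $B_{k+1}\succeq B_{k+1}^{BFGS}$.

Several rate results are known for classical updates. Rodomanov and Nesterov [9] and Jin and Mokhtari [4] bounded the error from above by expressions of the form $(C/k)^{k/2}$. Yuan [13], Liu, Li and Wen [6], and Xu and Hu [11] obtained negative results for exact line searches by constructing particular functions and runs. Closest to our setting is Powell [8], who reduced unit-step BFGS and DFP on a two-variable quadratic to scalar recurrences. Subsection 3.1 uses a reduction of this kind. Our lower bounds differ from these results in that they limit the *best* run. They hold from every nondegenerate overestimating start and for all parameter sequences, even unbounded ones chosen with knowledge of $Q$.

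Orders above one without exact line searches are known outside the YY family. Gay [3] proved that Broyden's nonsymmetric method is $2n$-step quadratic. Kumada, Marumo and Takeda [5] obtained doubly exponential convergence of BFGS with curvature pairs computed from the Hessian. Our order for general functions does not exceed theirs. Its purpose is to show that the YY family is strictly stronger than its Broyden subfamily.

Section 2 proves the bound $\sqrt2$. Section 3 finds the best rates on quadratics and specializes them to the Broyden family. Section 4 treats general functions, and Section 5 discusses the assumptions.

We use the $l_2$ norm and its induced operator norm. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. For $v\ne0$ we put $\hat v=v/\|v\|$. The *r-order* of a sequence $x_k\to x_*$ is
$$\liminf_{k\to\infty}\big(\log(1/\|x_k-x_*\|)\big)^{1/k},$$
and it is infinite if the sequence reaches $x_*$.

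## 2. A Lower Bound under the D-Condition

We work with $H_k=B_k^{-1}$. The inverse of $B_{k+1}^{BFGS}$ is
$$H_{k+1}^{BFGS}=V_kH_kV_k^T+\frac{s_ks_k^T}{s_k^Ty_k},\qquad V_k=I-\frac{s_ky_k^T}{s_k^Ty_k}.$$
Suppose that $s_k^Ty_k>0$. By the Sherman–Morrison formula, the YY updates are exactly the *positive definite* matrices whose inverses have the form
$$H_{k+1}=H_{k+1}^{BFGS}-z_kz_k^T,\qquad z_k^Ty_k=0. \tag{2.1}$$
Here $z_k$ is a multiple of $H_{k+1}^{BFGS}w_k$, and the orthogonality conditions correspond because $H_{k+1}^{BFGS}y_k=s_k$.

In Sections 2 and 3 we make the following assumptions.

**(Q1)** $f$ is quadratic and $Q$ is positive definite.

**(Q2)** $B_0\succeq Q$.

**(Q3)** $x_0-x_*$ and $s_0$ are linearly independent.

Assumption (Q2) holds for $B_0=LI$ with $L\ge\|Q\|$, the initialization used in [9]. If (Q3) fails, every secant method reaches $x_*$ within two steps.

The methods are invariant under the change of variables $x\mapsto Q^{1/2}(x-x_*)$, so in proofs we take $Q=I$ and $x_*=0$. Put
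$$F_k=I-H_k,\qquad P_k=I-\hat s_k\hat s_k^T.$$
Under the D-condition the iteration becomes
$$x_{k+1}=F_kx_k,\qquad F_{k+1}=P_kF_kP_k+Z_k,\qquad Z_k\succeq0,\quad Z_ks_k=0. \tag{2.2}$$
Hence $F_k\succeq0$, $\|F_k\|<1$ and $F_{k+1}s_k=0$. The YY family allows any $Z_k=z_kz_k^T$ with $z_k^Ts_k=0$ and $\|F_{k+1}\|<1$.

Define
$$p_k=P_kx_k=P_kx_{k+1},\qquad q_k=x_{k+1}-p_k,\qquad \beta_k=x_k^TF_kx_k,\qquad X_k=\frac{\beta_k}{\|p_k\|^2}.$$
Thus $p_k$ is the point that an exact line search would have found. Since $F_k^2\preceq F_k\preceq I$,
$$\|x_{k+1}\|^2\le\beta_k\le\|x_k\|^2. \tag{2.3}$$

**Lemma 1** *Assume (Q1)–(Q3) and the D-condition. For all $k\ge0$ we have $p_k\neq0$, $s_k^Tx_{k+1}<0$, $X_k>1$ and*
$$\beta_{k+1}\ge\frac{\beta_k}{X_k^2},\qquad X_{k+1}\le X_k+\frac{\|x_k\|^2}{\beta_k}. \tag{2.4}$$

**Proof.** Assumption (Q3) says that $p_0\ne0$. Suppose that $p=p_k\ne0$, and write $q=q_k$. Then $F_kx_k\ne0$, so
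$$-s_k^Tx_{k+1}=x_k^T(I-F_k)F_kx_k>0.$$
Therefore $q$ is a positive multiple of $-s_k$, and $x_k=p+\kappa q$ with $\kappa>1$. It follows that
$$\beta_k=\|p\|^2+\kappa\|q\|^2,\qquad \|x_k\|^2=\|p\|^2+\kappa^2\|q\|^2 .$$
In particular, $X_k>1$.

Let $\lambda=\hat p^TF_{k+1}\hat p<1$. Since $F_{k+1}q=0$, we have $\beta_{k+1}=\lambda\|p\|^2$ and $x_{k+2}=\lambda p+r$, with $r$ orthogonal to $p$ and $q$. The Cauchy–Schwarz inequality and (2.2) give
$$\|p\|^4=(p^TF_kx_k)^2\le(p^TF_kp)\beta_k\le\lambda\|p\|^2\beta_k .$$
Thus $\lambda\ge1/X_k$, which proves the first inequality in (2.4).

Next, $\|p_{k+1}\|$ is the distance from the origin to the line through $x_{k+1}$ and $x_{k+2}$. Dropping the component $r$, we get
$$\|p_{k+1}\|^2\ge\min_t\big\{t^2\|q\|^2+(\lambda+t(1-\lambda))^2\|p\|^2\big\}
=\frac{\lambda^2\|p\|^2\|q\|^2}{\|q\|^2+(1-\lambda)^2\|p\|^2}>0 .$$
Hence $p_{k+1}\ne0$ and
$$X_{k+1}\le\frac1\lambda+\frac{(1-\lambda)^2\|p\|^2}{\lambda\|q\|^2}.$$
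The right side decreases in $\lambda\in(0,1)$. At $\lambda=1/X_k$ we have $1-\lambda=\kappa\|q\|^2/\beta_k$, and the right side equals $X_k+\kappa^2\|q\|^2/\beta_k$. This proves the second inequality and completes the induction. $\square$

**Theorem 1** *Assume (Q1)–(Q3). There are $c>0$ and $\theta\in(0,1)$, depending only on $Q$, $B_0$ and $x_0-x_*$, such that every sequence of updates satisfying the D-condition gives*
$$\|x_k-x_*\|\ge c\,\theta^{\,2^{k/2}}\qquad(k\ge0).$$
*In particular, the iteration does not terminate, and it cannot converge with r-order above $\sqrt2$.*

**Proof.** By (2.3) and (2.4), $\|x_{k+1}\|^2/\beta_{k+1}\le X_k^2$. Consequently
$$X_{k+2}\le X_{k+1}+X_k^2 . \tag{2.5}$$
Both $X_0$ and $X_1$ are at most $K=X_0+\|x_0\|^2/\beta_0$. If two consecutive terms are at most $A\ge1$, then (2.5) bounds the next two by $3A^2$. Therefore $3X_k\le(3K)^{2^{\lfloor k/2\rfloor}}$. Since $\sum_{i<k}2^{i/2}\le3\cdot2^{k/2}$, we obtain
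$$\|x_k\|\ge\sqrt{\beta_k}\ge\sqrt{\beta_0}\prod_{i<k}X_i^{-1}\ge\sqrt{\beta_0}\,(3K)^{-3\cdot2^{k/2}}.\qquad\square$$

## 3. Best Rates on Quadratic Functions

Put $T_k=\|q_k\|/\|p_k\|>0$. This is the cotangent of the angle between $-s_k$ and $x_{k+1}$. We first describe a step that stays in a plane.

**Lemma 2** *Under the assumptions of Lemma 1, suppose that $F_{k+1}=\lambda_k\hat p_k\hat p_k^T+D$ with $Dp_k=Dq_k=0$. Then $p_{k+1},q_{k+1}$ span the same plane as $p_k,q_k$, and*
$$T_kT_{k+1}=1-\lambda_k,\qquad \frac{\|x_{k+2}\|}{\|x_{k+1}\|}=\frac{\lambda_k}{\sqrt{1+T_k^2}}, \tag{3.1}$$
$$P_{k+1}F_{k+1}P_{k+1}=\frac{\lambda_k}{1+T_{k+1}^2}\,\hat p_{k+1}\hat p_{k+1}^T+D. \tag{3.2}$$

**Proof.** We have $0<\lambda_k<1$, $x_{k+2}=\lambda_kp_k$ and $-s_{k+1}=q_k+(1-\lambda_k)p_k$. This gives the first assertion and (3.1). Equation (3.2) follows from $Ds_{k+1}=0$ and $P_{k+1}\hat p_k=(1+T_{k+1}^2)^{-1/2}\hat p_{k+1}$. $\square$

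If $z_{k+1}$ is a multiple of $p_{k+1}$, the hypothesis of Lemma 2 holds again at $k+1$. The available values of $\lambda_{k+1}$ are exactly those with
$$\frac{\lambda_k}{1+T_{k+1}^2}\le\lambda_{k+1}<1 . \tag{3.3}$$
By (3.1), this is equivalent to
$$0<T_{k+2}\le\frac{T_k+T_{k+1}}{1+T_{k+1}^2}. \tag{3.4}$$
The BFGS update gives equality in (3.3) and (3.4), and then
$$T_{k+2}-T_k=\frac{T_{k+1}(1-T_kT_{k+1})}{1+T_{k+1}^2}>0 . \tag{3.5}$$

### 3.1. Two variables

**Theorem 2** *Let $n=2$ and assume (Q1)–(Q3). Every sequence of YY updates satisfies*
$$\log\frac1{\|x_k-x_*\|}\le\frac14k^2\log k+O(k\log k), \tag{3.6}$$
*where the implied constant does not depend on the updates. Hence the r-order cannot exceed one. For some sequence of YY updates,*
$$\limsup_{k\to\infty}\frac{\log(1/\|x_k-x_*\|)}{k^2\log k}=\frac14 .$$

**Proof.** Lemma 2 applies at every $k$ with $D=0$. The maximum of $(T+t)/(1+t^2)$ over $t$ is $(T+\sqrt{1+T^2})/2$, whose square is at most $T^2+1/2$. So (3.4) gives
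$$T_{k+2}^2\le T_k^2+\tfrac12.$$
Also $T_kT_{k+1}<1$. With $C=2+T_0^2+T_0^{-2}$, these facts imply
$$(1+T_k^2)(1+T_{k+1}^2)\le C+k .$$
The proof of Lemma 1 gives $\lambda_0\ge1/X_0$. We iterate (3.3), group the factors in pairs, and use (3.1):
$$\frac{\|x_{k+2}\|}{\|x_{k+1}\|}\ge X_0^{-1}(C+k)^{-k/2-1}.$$
Multiplying these inequalities proves (3.6).

For sharpness, we choose every $T_k$ with even $k\ge2$ by the BFGS update. By (3.5), the even-indexed terms then increase. At an even $k\ge2$, inequality (3.4) permits the move
$$T_{k+1}=\frac{T_k}{2(1+T_k^2)}.$$
For this move $T_kT_{k+1}<1/2$ and $T_{k+1}<1$, so (3.5) yields
$$T_{k+2}^2-T_k^2\ge\frac{T_kT_{k+1}}2\ge c:=\frac{T_0^2}{4(1+T_0^2)} .$$

Suppose that the sequence is fixed up to an even index $k'\ge2$, and let $N$ be large and even. Make the move $M=\lceil N/\log N\rceil$ times, and then use $N$ BFGS updates. From $k''=k'+2M$ onward, the even-indexed terms satisfy $T_k^2\ge cM$. Hence $\lambda_{k''+i}\le(cM)^{-i/2}$ for $0\le i<N$. By (3.1), at the index $k=k''+N+1=(1+o(1))N$ we have
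$$\log(1/\|x_k\|)\ge(1/4-o(1))N^2\log N .$$
Repeating this construction with rapidly increasing $N$ proves the assertion. $\square$

### 3.2. Three or more variables

In a plane, $T_k^2$ can grow by only $1/2$ in two steps. With a third direction, it can be roughly squared.

**Theorem 3** *Let $n\ge3$ and assume (Q1)–(Q3). There is a sequence of YY updates, depending on $Q$, for which $x_k\to x_*$ q-superlinearly with r-order exactly $\sqrt2$.*

**Proof.** *Preparation.* Let $r=\omega p_0-B_1^{BFGS}p_0$, with $\omega$ so large that $r^Tp_0>0$. Since $r^Ts_0=0$, the matrix
$$B_1=B_1^{BFGS}+\frac{rr^T}{r^Tp_0}$$
is a YY update. It satisfies $B_1p_0=\omega p_0$, so Lemma 2 applies at $k=0$. Continue with BFGS updates. Then $T_k\ge\min(T_0,T_1)$ by (3.5), and $\lambda_k\to0$ by equality in (3.3).

Choose an eigenvector of $D$ orthogonal to the plane of the iterates, and let $d_0\in[0,1)$ be its eigenvalue. Together with the plane it spans an invariant three-dimensional subspace. All later vectors $z_k$ will lie in this subspace, so we may assume $n=3$. Set
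$$\mu_j=2^{-j}\,\frac{1-d_0}4,\qquad \epsilon_j=\frac{\mu_j^3}{64}\,2^{-2^j},$$
so that $\epsilon_{j+1}=8\epsilon_j^2/\mu_j^3$.

Say that an index $k$ has *type $j$* if
$$P_kF_kP_k=\lambda tt^T+d\nu\nu^T,\qquad \lambda\le\epsilon_j,\quad \lambda\le\epsilon_j^2T_k^2,\quad d+4\mu_j\le1, \tag{3.7}$$
where $t=\hat p_k$ and $\nu$ is a unit vector orthogonal to $p_k$ and $q_k$. The proof of Lemma 1 shows that $\lambda>0$. The preparation eventually reaches an index $k_0$ of type 0. We show that if $k$ has type $j$, then $k+2$ can be given type $j+1$. Write $\mu=\mu_j$ and $\epsilon=\epsilon_j$.

*First update.* Take $z_k=\sqrt\mu\,\nu+\sqrt\lambda\,t$. This is admissible because $\operatorname{tr}F_{k+1}\le d+2\mu<1$. We find
$$x_{k+2}=\|p_k\|\big(2\lambda t+\sqrt{\mu\lambda}\,\nu\big),\qquad \beta_{k+1}=2\lambda\|p_k\|^2.$$
By (2.3) and (3.7),
$$\|x_{k+2}\|\le\sqrt2\,\epsilon\|x_{k+1}\|. \tag{3.8}$$
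Moreover, $\|s_{k+1}\|\ge\|q_k\|$ and $0<-s_{k+1}^Tx_{k+2}\le\beta_{k+1}$. Therefore
$$\frac{T_{k+1}^2}{1+T_{k+1}^2}=(\hat s_{k+1}^T\hat x_{k+2})^2\le\frac{4\lambda}{\mu T_k^2}\le\frac{4\epsilon^2}{\mu}\le\frac12 ,$$
and so $T_{k+1}^2\le8\epsilon^2/\mu$.

*Second update.* Let $t'=\hat p_{k+1}$, and let $\nu'$ be a unit vector orthogonal to $p_{k+1}$ and $q_{k+1}$. Put
$$\alpha=t'^TF_{k+1}t',\qquad b=t'^TF_{k+1}\nu',\qquad \gamma=\nu'^TF_{k+1}\nu'.$$
Then $\alpha\le d+2\mu$ and $b^2\le\alpha\gamma\le\gamma$. From $x_{k+2}^T\nu'=0$ we get $\nu^T\nu'=-2\sqrt{\lambda/\mu}\;t^T\nu'$, and hence
$$\gamma=(t^T\nu')^2(2\lambda+4d\lambda/\mu)\le6\epsilon/\mu .$$
The choice $z_{k+1}=\sqrt\mu\,t'-(b/\sqrt\mu)\nu'$ cancels the off-diagonal entry $b$:
$$F_{k+2}=(\alpha+\mu)t't'^T+d'\nu'\nu'^T,\qquad d'=\gamma+\frac{b^2}\mu\le\frac{12\epsilon}{\mu^2}\le\mu_{j+1}.$$
It is admissible because $\alpha+\mu\le d+3\mu\le1-\mu$.

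Lemma 2 now applies at $k+1$ and gives
$$T_{k+2}^{-2}=\frac{T_{k+1}^2}{(1-\alpha-\mu)^2}\le\frac{8\epsilon^2}{\mu^3}=\epsilon_{j+1}.$$
By (3.2), the new value of $\lambda$ is at most $T_{k+2}^{-2}$. It is therefore at most $\epsilon_{j+1}$ and at most $\epsilon_{j+1}^2T_{k+2}^2$. Finally, $d'+4\mu_{j+1}\le5\mu_{j+1}\le1$. So $k+2$ has type $j+1$.

*Conclusion.* For $j\ge1$, the two error ratios in cycle $j$ are at most $\sqrt2\,\epsilon_j$ and $4\mu_j$, and both tend to zero. By (3.8), $\|x_{k_0+2j+2}\|\le2^{-2^j}\|x_0\|$. Thus the r-order is at least $\sqrt2$, and Theorem 1 gives equality. $\square$

### 3.3. Example: the Broyden family

**Corollary 1** *Let $n\ge2$ and assume (Q1)–(Q3). Suppose that $x_0-x_*$ lies in a two-dimensional invariant subspace of $B_0^{-1}Q$. Then (3.6) holds whenever $w_k\in\operatorname{span}\{g_0,\dots,g_{k+1}\}$ for all $k$. In particular, it holds for all Broyden parameters $\phi_k\ge0$. Such starts exist arbitrarily near $(x_*,Q)$.*

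**Proof.** Take $Q=I$ and $x_*=0$. By induction, the plane is invariant under $B_k$ and contains $x_k$, $s_k$, $g_k$ and $w_k$. Theorem 2 therefore applies. The vector $v_k$ in (1.3) is a combination of $g_k$ and $g_{k+1}$. For the last assertion, take $B_0=I+aa^T$, with $a$ and $x_0$ small and neither parallel nor orthogonal. $\square$

Benefits of negative Broyden parameters were studied by Zhang and Tewarson [14] and Byrd, Liu and Nocedal [2]. In Theorem 2, the lower limit $\phi_k=0$ cannot be relaxed at all.

**Proposition 1** *Let $n=2$, assume (Q1)–(Q3), and let $\epsilon>0$. There are $\phi_0\ge0$, $\phi_1=0$ and $\phi_2\in(-\epsilon,0)$ for which the updates $B_{k+1}=B_{k+1}^{BFGS}+\phi_k(s_k^TB_ks_k)v_kv_k^T$ give $B_3=Q$ and $x_4=x_*$.*

**Proof.** By (Q3), $v_0\ne0$, so every YY update at $k=0$ has the form (1.3). Let $\lambda_0\to1$ and take $\phi_1=0$. Then $T_1\to0$, $\lambda_1\to1$ and $T_2\to T_0$. Hence
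$$a:=\hat s_2^T(B_2-I)\hat s_2=\frac{\lambda_1}{1-\lambda_1}\,\frac{T_2^2}{1+T_2^2}\longrightarrow\infty .$$
The symmetric rank-one update has parameter $\phi_2=s_2^Ty_2/(s_2^Ty_2-s_2^TB_2s_2)=-1/a$. Since $B_2-I$ has rank one, this update gives $B_3=I$. $\square$

## 4. Application to General Functions

### 4.1. A choice that uses only gradients

We now let $n\ge3$ and replace (Q1)–(Q3) by the assumptions of [12].

**(A1)** $\nabla^2f$ is Lipschitz continuous near the local minimizer $x_*$.

**(A2)** $Q=\nabla^2f(x_*)$ is positive definite.

Fix $\eta\in(0,1)$ and put
$$\tau=2^{1/(n+3)},\qquad \eta_j=\eta^{\tau^j},\qquad \mu_j=\frac{\eta}{j+1}.$$
The following algorithm specifies $z_k$ in (2.1). All points are computed by (1.1).

**Algorithm [R3]**

**Step 1.** Use BFGS updates until the first $k\ge1$ for which a vector $a_0$ exists with
$$a_0^TB_0a_0=1,\qquad y_{k-1}^Ta_0=0,\qquad g_k^Ta_0=\eta\,(g_k^TH_0g_k)^{1/2}.$$
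This test is made before $H_k$ is formed. Set $k_0=k$ and $j=0$.

**Step 2.** Form $H_k$ with $z_{k-1}=\sqrt{\mu_j}\,a_j$, and compute $x_{k+1}$.

**Step 3.** Choose $e$ with $e^TB_0e=1$ that is orthogonal to $g_{k+1}$ and to $y_{k-2i}$ for $0\le i\le\min(j,n-3)$. Form $H_{k+1}$ with $z_k=\sqrt{\mu_j}\,(V_ka_j+\eta_{j+1}e)$, and compute $x_{k+2}$.

**Step 4.** Put $a_{j+1}=V_{k+1}e$. Increase $j$ by one and $k$ by two, and return to Step 2. $\square$

Since $n\ge3$, the test in Step 1 succeeds exactly when the sine of the angle between $g_k$ and $y_{k-1}$, in the $H_0$ inner product, is at least $\eta$. Step 3 imposes at most $n-1$ linear conditions, so $e$ exists. Because $y_k^TV_k=0$, every $z_k$ is orthogonal to $y_k$.

The extra terms steer the steps through $n$ nearly conjugate directions, with two steps along each. Keeping the steps independent in order to learn the Hessian is an idea found in Powell [7], who inserted special steps. Here the update itself produces the directions.

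### 4.2. Local convergence and r-order

**Theorem 4** *Let $n\ge3$, and let $\eta$ be smaller than a positive number that depends only on $n$. Under (A1) and (A2), there are $\varepsilon,\delta>0$ with the following property. If $\|x_0-x_*\|\le\varepsilon$ and $\|B_0-Q\|\le\delta$, then Algorithm [R3] is well defined and all its updates belong to the YY family. Either it reaches $x_*$, or it converges to $x_*$ q-superlinearly with r-order at least $2^{1/(2n+6)}$.*

**Proof.** The algorithm is invariant under the replacement of $f$ by $c^{-2}f(x_*+cQ^{-1/2}x)$. We may thus assume that $x_*=0$, $Q=I$, and the Lipschitz constant is at most one. We also assume that no iterate equals $0$. Constants in $O(\cdot)$ depend only on $n$, and $o(1)$ tends to zero with $\eta$, uniformly in $j$.

Keep the notation $F_k=I-H_k$ and $P_k=I-\hat s_k\hat s_k^T$. If $\|F_k\|\le1/4$ and $x_k$ is small, Taylor's theorem gives $\|x_{k+1}\|\le\|x_k\|/2$, $s_k^Ty_k>0$, and
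$$g_k=x_k+O(\|x_k\|^2),\qquad y_k=s_k+O(\|x_k\|\|s_k\|),\qquad V_k=P_k+O(\|x_k\|).$$
Consequently
$$x_{k+1}=F_kx_k+O(\|x_k\|^2),\qquad F_{k+1}=V_kF_kV_k^T+z_kz_k^T+O(\|x_k\|). \tag{4.1}$$
In (4.1), $V_k$ may be replaced by $P_k$.

*The initial phase.* During Step 1 we have $\|F_{k+1}\|\le\|F_k\|+O(\|x_k\|)$, and the errors decrease geometrically. We can therefore choose $\varepsilon$ and $\delta$ so that $\|F_0\|$, $\|x_k\|$ and $\|I-H_k^{BFGS}\|$ are at most $\eta^4$ throughout this phase, including $k=k_0$.

Suppose that Step 1 never ends. Then $\hat x_{k+1}=\pm\hat s_k+O(\eta)$ and $\hat s_{k+1}=-\hat x_{k+1}+O(\eta)$ for all $k$. Hence $\hat x_{k+2}=\pm\hat s_k+O(\eta)$. Since $F_{k+1}\hat s_k=O(\|x_k\|)$,
$$\|x_{k+2}\|\le2|\hat s_k^Tx_{k+2}|=O(\|x_k\|\|x_{k+1}\|).$$
The convergence is then q-superlinear with r-order at least $(1+\sqrt5)/2$. So we may assume that $k_0$ is finite.

For $k=k_0+2j$, put $G_j=I-H_k^{BFGS}$, so that $F_k=G_j+\mu_ja_ja_j^T$. We prove by induction that

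$$\text{(E1; }j)\qquad \|x_k\|\le\mu_j\eta_j^3,$$

$$\text{(E2; }j)\qquad 0.9\le\|a_j\|\le1.1,\qquad \eta_j/3\le|a_j^T\hat x_k|\le2\eta_j,$$

$$\text{(E3; }j)\qquad \|G_j\|\le\mu_j\eta_{j+2},\qquad \|G_j\hat x_k\|\le\mu_j\eta_j\eta_{j+2}.$$

For $j=0$ these follow from the initial phase and the choice of $a_0$. Assume them up to $j$, and write $a=a_j$ and $\mu=\mu_j$. We shall use
$$\eta_i^2=\eta_{i+n+3},\qquad \eta_{i+1}/\eta_i=o(1),\qquad \mu_{j+1}\ge\mu/2,\qquad \|e\|=1+o(1).$$

*The first step.* We have $\|F_k\|=O(\mu)$, and (4.1) gives
$$x_{k+1}=\mu\|x_k\|\big[(a^T\hat x_k)a+O(\eta_j\eta_{j+2})\big].$$
By (E2; $j$),
$$\|x_{k+1}\|=O(\mu\eta_j)\|x_k\|,\qquad \hat x_{k+1}=\pm\hat a+O(\eta_{j+2}),\qquad \hat s_k=-\hat x_k+O(\mu\eta_j). \tag{4.2}$$
Put $b=V_ka$ and $b'=b+\eta_{j+1}e$. Since $a^T\hat s_k=O(\eta_j)$, both vectors equal $a+O(\eta_j)$. The conditions in Step 3 make $e^T\hat x_{k+1}$ and $e^T\hat s_k$ of size $O(\|x_k\|)$. Together with (4.2), this gives
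$$e^Ta=O(\eta_{j+2}),\qquad e^Tb=O(\eta_{j+2}). \tag{4.3}$$
By (4.1),
$$F_{k+1}=\mu(bb^T+b'b'^T)+P_kG_jP_k+O(\|x_k\|), \tag{4.4}$$
so $\|F_{k+1}\|=O(\mu)$.

*The second step.* From (4.1) and (4.4),
$$x_{k+2}=\mu\|x_{k+1}\|\big[(b^T\hat x_{k+1})b+(b'^T\hat x_{k+1})b'+O(\eta_{j+2})\big].$$
The two coefficients are $\pm\|a\|+O(\eta_j)$, with the same sign. Hence
$$\|x_{k+2}\|=O(\mu)\|x_{k+1}\|,\qquad \hat x_{k+2}=\pm\hat a+O(\eta_j),\qquad \hat s_{k+1}=\pm\hat a+O(\eta_j). \tag{4.5}$$
Using (4.3), we also get
$$|e^T\hat x_{k+2}|=(1+o(1))\frac{\eta_{j+1}}{2\|a\|},\qquad e^T\hat s_{k+1}=O(\mu\eta_{j+1}).$$
It follows that
$$a_{j+1}=V_{k+1}e=e+O(\mu\eta_{j+1}), \tag{4.6}$$
and (E2; $j+1$) holds. Furthermore, $\|x_{k+2}\|=O(\mu^3\eta_j^4)$ and $3\tau<4$, which gives (E1; $j+1$).

*The matrix $G_{j+1}$.* By (4.5), $P_{k+1}b$ and $P_{k+1}b'$ are $O(\eta_j)$. Thus (4.1) and (4.4) yield
$$G_{j+1}=P_{k+1}P_kG_jP_kP_{k+1}+O(\mu_j\eta_j^2). \tag{4.7}$$
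Estimates (4.2)–(4.7) also hold in all earlier cycles with the same constants, because they use only (E1)–(E3) for the cycle in question. We claim that
$$\|G_{j+1}\|=O(\mu\eta_{j+4}). \tag{4.8}$$

Put $i=j+1-n$. If $i\le0$, iterate (4.7) back to $G_0$. This gives $\|G_{j+1}\|=O(\mu_0\eta_0^2)$, which implies (4.8) because $\mu_0\le n\mu$ and $\eta_0^2\le\eta_{j+4}$.

If $i\ge1$, iterate (4.7) $n$ times:
$$G_{j+1}=\Pi G_i\Pi^T+O(\mu_i\eta_i^2),\qquad \Pi=P_{k+1}P_k\cdots P_{k_0+2i}.$$
By (4.2) and (4.5),
$$\begin{aligned}\hat s_{k_0+2m+1}&=\pm\hat a_m+O(\eta_i)&&(i\le m\le j),\\ \hat s_{k_0+2m+2}&=\pm\hat a_m+O(\eta_i)&&(i\le m<j).\end{aligned} \tag{4.9}$$
Let $i\le m\le l<j$, and consider the vector $e$ chosen in cycle $l$. If $m=l$, then $e^Ta_m=O(\eta_i)$ by (4.3). If $m<l$, then $l-m-1\le n-3$, so Step 3 makes $e$ orthogonal to $y_{k_0+2m+2}$. The same estimate then follows from (4.9). In both cases, (4.6) gives $a_{l+1}^Ta_m=O(\eta_i)$.

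The $n$ vectors $\hat a_i,\dots,\hat a_j$ are therefore within $O(\eta_i)$ of an orthonormal basis $d_i,\dots,d_j$. By (4.9), every factor of $\Pi$ except the rightmost is within $O(\eta_i)$ of one of the projectors $I-d_md_m^T$, and each of these projectors occurs. They commute and their product is zero. Hence $\|\Pi\|=O(\eta_i)$. Since $\|G_i\|\le\mu_i\le n\mu$ and $\eta_i^2=\eta_{j+4}$, this proves (4.8).

Estimate (4.8) gives the first part of (E3; $j+1$). For the second part, note that
$$\hat x_{k+2}=\pm\hat s_{k+1}+O(\eta_j),\qquad G_{j+1}\hat s_{k+1}=O(\|x_{k+1}\|)=O(\mu\eta_j^4).$$
Thus $\|G_{j+1}\hat x_{k+2}\|=O(\mu\eta_j\eta_{j+4})$. This is sufficient, because
$$\frac{\eta_j\eta_{j+4}}{\eta_{j+1}\eta_{j+3}}=\eta_j^{(\tau-1)(\tau^3-1)}=o(1).$$
The induction is complete.

In cycle $j$, both $\|F_k\|$ and $\|F_{k+1}\|$ are $O(\mu_j)$, and hence at most $1/4$. So the matrices are positive definite, and by (2.1) they are YY updates. The error ratios are $O(\mu_j)$ and tend to zero. Finally, (E1) gives $\|x_{k_0+2j}\|\le\eta^{3\tau^j}$, so the r-order is at least $\sqrt\tau=2^{1/(2n+6)}$. $\square$

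## 5. Concluding Remarks

For $n=2$, no choice of the free vector can strengthen Theorem 5 of [12] to a guaranteed r-order above one. For $n\ge3$, Algorithm [R3] gives such a guarantee, although nonnegative Broyden parameters cannot. In no dimension $n\ge2$ can the guaranteed order exceed $\sqrt2$. The proof of Theorem 4 also shows that $B_k\to Q$ whenever Step 1 ends.

Assumption (Q2) cannot be dropped from Theorem 1. If $f$ is quadratic and $B_0\preceq Q$, the symmetric rank-one update has $\phi_k>1$ and so belongs to the YY family. It preserves $B_k\preceq Q$ and lowers the rank of $Q-B_k$ until the iteration terminates.

The extra terms in Algorithm [R3] have size of order $\mu_j$, whereas condition (3.7) of [12] would allow only $O(\mu_j^2)$. We have not decided whether an order above one can be guaranteed under that condition when $n\ge3$. We also do not claim that $2^{1/(2n+6)}$ is optimal for general functions. All results assume exact arithmetic.
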